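# Learning richness sets the number of symbols needed to learn an abstract rule

Claude

*Autonomous unpublished manuscript*

## Abstract

How many objects must a learner meet before it can apply an abstract rule to new ones? Tong and Pehlevan (2025) proposed that for multi-layer perceptrons (MLPs) on a same-different task, the answer depends on learning richness. We study every *identity rule*, meaning every rule that depends only on which of $k$ objects are the same. Sameness may hold up to a group of transformations, such as image translations. We model rich ReLU MLPs of any depth as minimum-norm classifiers, and prove that their training margins transfer to unseen symbols at a vocabulary size of $\Theta(\mu+\log d)$. Here $d$ is the dimension of a symbol and $\mu$ is the dimension of the largest isotypic component of the group action. The rule affects only the constants. For translations the threshold is $\Theta(\log d)$. Lazy MLPs need $\Omega(d)$ symbols for every rule, and $\Omega(d^{k/2})$ for some. For same-different under translation, this exponential gap appears in ordinary accuracy. Between $\log d$ and $d$ symbols, the rich network is almost always right, while the lazy network calls almost every new pair "different."

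**Keywords:** identity rules; same-different; learning richness; invariance; sample complexity

## 1 Introduction

A learner who has grasped an abstract rule can apply it to unfamiliar objects. The best studied examples concern identity. They include same-different, the ABA patterns learned by infants (Marcus et al., 1999), and hierarchical equality, which asks whether two pairs exhibit the same relation (Premack, 1983). In perception, identity also holds only up to nuisance transformations. A shape remains the same shape when it moves, and this version of the task is notoriously hard for feedforward networks (Kim et al., 2018).

Tong and Pehlevan (2025) proposed that learning richness separates two kinds of learner. Rich MLPs behave *conceptually*: they need few training symbols and are insensitive to the input dimension. Lazy MLPs behave *perceptually*: they need many symbols, and more as the dimension grows. Their theory covers two objects, no transformations, and two layers. Its estimate for the rich regime is heuristic, and its lazy bound gives a sufficient vocabulary rather than a necessary one. Equality up to translation or rotation is studied only in experiments.

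We ask how large a vocabulary is needed in general, and whether richness provably changes the answer.

**Contributions**

- We determine the vocabulary threshold of rich ReLU MLPs up to constants, for every identity rule and every depth. The result covers all finite groups with irreducible representations of bounded dimension.
- We show that a network of bounded norm cannot distinguish the transformed copies of $O(\mu+\log d)$ symbols from the whole symbol population.
- We prove lower bounds for lazy MLPs whose exponent depends on the structure of the rule and can be arbitrarily large.
- We prove an exponential gap between the two regimes for same-different under translation. Neither network has the invariance built in.

### 1.1 Related work

Geiger et al. (2023) found experimentally that MLPs with distributed symbol codes can learn equality and hierarchical equality. Boix-Adserà et al. (2024) proved that MLPs fail on such template tasks when unseen symbols are one-hot, whereas transformers succeed given diverse data. Guan and Bradic (2026) analyze logistic classification of templates with fresh symbols. To our knowledge, no matching bounds on the vocabulary of an MLP were known for general identity rules.

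Margin maximization is a standard model of rich learning. Weakly regularized global minimizers maximize the margin (Wei et al., 2019). So does gradient flow on wide two-layer networks, under convergence and regularity assumptions (Chizat & Bach, 2020). Wei et al. exhibit a factor-$d$ advantage over the neural tangent kernel (NTK). Morwani et al. (2024) derive Fourier features from margin maximization on algebraic tasks.

For kernels, translation invariance saves a factor of $d$ in sample size (Mei et al., 2021). Norm-based bounds for invariant networks, such as those of Behboodi and Cesa (2024), scale with the input norm. They are of order $\sqrt{d/L}$ for $L$ symbols in our normalization.

The closest technical precedent is Cherapanamjeri and Nelson (2022). They show that $O(\varepsilon^{-2}\log^5(d/\varepsilon))$ randomized Hadamard blocks approximate Gaussian averages of a Lipschitz function along every direction. We borrow their decomposition of a vector by coordinate size. We combine it with Gaussian transportation (Talagrand, 1996) and a martingale argument, which yields a single logarithm and handles tuples that share symbols. Our dependence on $\varepsilon$ is worse than theirs. We also use Maurey sampling, as applied to deep networks by Barron and Klusowski (2018), and the symmetrization argument of Minsky and Papert (1969).

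## 2 Setup

**Rules.** A *pattern* is a partition $\pi$ of $\{1,\dots,k\}$ that records which objects are the same. An *identity rule* consists of a set $\mathcal P$ of patterns, probabilities $p_\pi>0$, and a nonconstant labeling $y:\mathcal P\to\{\pm1\}$.

**Transformations.** Let $G$ be a finite subgroup of $O(d)$. Write $\mathbb R^d=V_1\oplus\dots\oplus V_N$ for its isotypic decomposition, so that each $V_\rho$ collects all irreducible subspaces of one type. Let $q$ be the largest dimension of an irreducible subspace, and put

$$\mu=\max_\rho\dim V_\rho,\qquad \kappa=\mu+\log d .$$

With no transformations, $\mu=d$. For periodic translations of an image, the $V_\rho$ are spatial frequencies and $\mu\le2$. Adding quarter turns and reflections of a square image gives $\mu\le8$.

**Data.** Symbols are independent and uniform on the sphere of radius $\sqrt d$. To form an input, draw $\pi$, assign distinct symbols to its blocks, and transform each object by an independent uniform element of $G$:

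$$x=(z_1;\dots;z_k),\qquad z_j=g_js_{i_j}.$$

Training inputs choose their symbols uniformly from a vocabulary $S=(s_1,\dots,s_L)$, with $L\ge k$. The training set contains all such inputs. Test inputs use fresh symbols. A function $f$ *fits* if $yf(x)\ge1$ on the training set.

**Rich networks.** Consider ReLU MLPs of depth $D\ge2$ and arbitrary finite widths, with activation $\phi$ and weight matrices $W_1,\dots,W_D$. A *rich network* is one that fits and whose weight norm $(\sum_l\|W_l\|_F^2)^{1/2}$ is at most twice the infimum over networks that fit. Biases may be absent, unpenalized, or included in the norm. Our results hold under each convention. We write $\Pi(f)=\prod_l\|W_l\|_F$.

**Lazy networks.** The *lazy network* is the function of least norm that fits, in the reproducing kernel Hilbert space of

$$K(x,x')=\sum_{n\ge0}c_n\Big(\frac{x\cdot x'}{kd}\Big)^n .$$

We assume $c_n\ge0$, $\sum c_n=1$, and $c_n>0$ for all even $n$. This includes the normalized ReLU NTK of every depth.

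Constants $c,C>0$ may change between lines. They depend only on the rule, $D$, $q$, and the kernel.

### 2.1 Conceptual and perceptual behavior

We call behavior conceptual when the margin achieved on training symbols carries over to new ones. We measure this by

$$R(f)=\mathbb E_{\rm test}\,\Lambda(yf(x)),\qquad \Lambda(u)=\min\{1,(1-u)_+/2\}.$$

This is the test error when uniform noise on $[-1,1]$ is added to the output. Such noise never changes a training decision of a network that fits. The ordinary test error is at most $2R(f)$.

We write $R_S$ for the same risk under the training distribution. The best constant function has risk $R_0=\min\{\mathbb P(y=1),\mathbb P(y=-1)\}$.

## 3 Identity rule analysis

We first build two solutions by hand (Section 3.1). Their norms cross at $L\asymp\kappa$, and we show that this crossing is the threshold for rich networks (Section 3.2). We then turn to lazy networks (Section 3.3).

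### 3.1 Hand-crafted solutions

Consider translations. Two copies of a symbol have equal Fourier amplitudes, whereas different symbols have unrelated amplitudes. A small circuit can read one frequency from each object and give the right answer on average. Averaging it over frequencies implements the rule at bounded norm.

A small vocabulary permits a cheaper solution. Along some directions, the training symbols happen to be larger than typical symbols by a factor of $\sqrt{\kappa/L}$. A network can read those directions with correspondingly smaller weights.

**Proposition 1.**

*(a) If $L\le e^{cd}$, then with probability at least $1-Ce^{-cd}$, every rich network has $\Pi(f)\le C$.*

*(b) If $L\le c\kappa$, then with probability at least $1-Cd^{-c}$, every rich network has $\Pi(f)\le C\sqrt{L/\kappa}$.*

The constructions are given in Appendix A.

### 3.2 Rich regime

Our main result locates the transition for every rule.

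**Theorem 1.**

*(a) Let $0<\varepsilon<1/2$ and $d\ge\varepsilon^{-C}$. If $\varepsilon^{-C}\kappa\le L\le e^{cd}$, then with probability at least $1-\varepsilon$, every rich network has $R(f)\le\varepsilon$.*

*(b) If $L\le c\kappa$, then with probability at least $1-Cd^{-c}$, every rich network satisfies*

$$\mathbb E_{\rm test}\big(f(x)-f(0)\big)^2\le CL/\kappa,\qquad R(f)\ge R_0-C\sqrt{L/\kappa}.$$

Well below the threshold, the network is thus nearly constant on unseen symbols, although it fits every training input. Part (a) rests on the following theorem, which makes no assumption about how the network was found.

**Theorem 2.** *Let $G$ be any finite subgroup of $O(d)$, let $B\ge1$, and let $0<\varepsilon<1/2$. If $d$ and $L/\kappa$ are both at least $(B/\varepsilon)^C$, then*

$$\mathbb E\sup_{\Pi(f)\le B}\big[R(f)-R_S(f)\big]\le\varepsilon .$$

*The supremum ranges over all widths and biases, and $C$ does not depend on $q$.*

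Success also constrains the learned features. For a unit vector $w=(w^1;\dots;w^k)$, let $w^j_\rho$ be the projection of $w^j$ on $V_\rho$. Define

$$\operatorname{ov}(w)=\sum_{j\ne j'}\sum_\rho\|w^j_\rho\|^2\|w^{j'}_\rho\|^2 .$$

**Corollary 1.** *Let $D=2$, and take $\varepsilon\le c$ in Theorem 1(a). Normalize the hidden weights $w_n$ to unit length, with readouts $a_n$. With probability at least $1-2\varepsilon$, every rich network satisfies*

$$\sum_n|a_n|\sqrt{\operatorname{ov}(w_n)}\ge c\sum_n|a_n|.$$

Under translations, a random unit has overlap of order $1/d$. In a rich network, a constant share of the readout belongs to units tuned to *the same frequency in two objects*. These play the role of the parallel and antiparallel units of Tong and Pehlevan. The proofs are in Appendix B.

### 3.3 Lazy regime

For a partition $\sigma$, let $1_\sigma(\pi)$ indicate that each block of $\sigma$ lies inside a block of $\pi$. Call the union of the non-singleton blocks of $\sigma$ its *support*.

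The *order* $t$ of a rule is the least integer such that $y$ is the strict sign of a linear combination of functions $1_\sigma$ with supports of size at most $t$. By Möbius inversion, this is the same as allowing arbitrary functions of the pattern of $t$ objects. Among such representations, let $b$ be the least bound on the number of non-singleton blocks in each $\sigma$. Then $1\le b\le t/2$.

We consider two families of groups:

- **(I)** $G$ has bounded size, on which the constants may depend.
- **(II)** $G$ consists of the translations of a periodic grid with $d+1$ pixels, acting on mean-zero images.

**Theorem 3.** *In either case, if $L\le d^k$, then with probability at least $1-C/d$ the lazy network satisfies*

$$R(f)\ge c-C\sqrt{L^b/d^{t/2}}.$$

A lazy network therefore needs $\Omega(d^{t/2b})$ symbols, which is at least $\Omega(d)$. The table compares the regimes.

| Rule | $(t,b)$ | Rich, case (I) | Rich, case (II) | Lazy, both cases |
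|---|---|---|---|---|
| Same-different | $(2,1)$ | $\Theta(d)$ | $\Theta(\log d)$ | $\Omega(d)$ |
| Hierarchical equality | $(4,2)$ | $\Theta(d)$ | $\Theta(\log d)$ | $\Omega(d)$ |
| Three objects, all same or all different | $(3,1)$ | $\Theta(d)$ | $\Theta(\log d)$ | $\Omega(d^{3/2})$ |
| First object occurs an odd number of times ($k$ even) | $(k,1)$ | $\Theta(d)$ | $\Theta(\log d)$ | $\Omega(d^{k/2})$ |

A vanishing output can still have the right sign, so Theorem 3 alone does not bound the ordinary error. For the basic visual task, we prove that the sign is wrong too.

**Theorem 4.** *Consider same-different in case (II), with $L\to\infty$ and $L/d\to0$. On a test pair of either label, the lazy network satisfies $f(x)\le-1+o(1)$ with probability tending to one.*

Hence, for balanced labels and $\log d\ll L\ll d$, the ordinary accuracy of rich networks tends to $1$ and that of the lazy network tends to $1/2$. The proofs and the values of $(t,b)$ are in Appendix C.

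## 4 Discussion

In the rich regime, the transformations determine how the vocabulary scales with dimension, and the rule enters only through constants. Hierarchical equality has the same scaling as plain equality. In the lazy regime, some rules require arbitrarily high powers of the dimension.

Nuisance variation can also help. Showing each object at every position lowers the rich threshold from $d$ to $\log d$. A lazy learner still needs $\Omega(d)$ symbols. This suggests a behavioral test of richness: vary position during training, and measure how many objects are needed for full transfer.

Without transformations, Theorem 1(b) says that test outputs are within about $\sqrt{L/d}$ of a constant. This is compatible with the dimension-free accuracy reported by Tong and Pehlevan. It shows that a minimum-norm network can achieve such accuracy only through the sign of a vanishing output.

Our results have limits. They describe margin maximizers, and we do not prove that gradient descent finds a rich network or bound its running time. By Theorem 2, any method that comes within a constant factor of the best margin has the same threshold. We count symbols rather than examples, and we assume isotropic symbols seen under all transformations. The constants may grow quickly with $k$ and $D$, and we do not claim that the lazy exponents are sharp.

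# Appendix

We may assume that $d$ is large. We write $s_i=\xi_i/\chi_i$, where $\xi_i\sim\mathcal N(0,I_d)$ and $\chi_i=\|\xi_i\|/\sqrt d$. Then $\chi_i$ is independent of $s_i$, with $\mathbb E\chi_i^2=1$ and $\mathbb E(1-\chi_i)^2\le2/d$. It lies within any fixed distance of $1$ except with probability $2e^{-cd}$.

We use Gaussian concentration for Lipschitz functions. We also use that the singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, lie within $\sqrt n+u$ of $\sqrt m$ except with probability $2e^{-u^2/2}$.

## A Hand-crafted solution details

Say that $\int\phi(w\cdot x)\,dm(w)$ has *cost* at most $B$ if $m$ is a signed measure on the unit sphere with total variation at most $B$.

If such a function fits, then every rich network has $\Pi(f)\le CB$. Indeed, Carathéodory's theorem gives a finite sum of no greater cost with the same training values. Passing its positive and negative parts through the remaining layers gives a bias-free depth-$D$ network with $\Pi\le2^{D/2}B$. Rescaling the layers to equal norms makes its squared weight norm $D\,\Pi^{2/D}$. The claim follows from the AM–GM inequality.

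**Lemma 1.** *Let $r\le q$. Form $\zeta_\pi\in(\mathbb R^r)^k$ by assigning independent standard Gaussian vectors to the blocks of $\pi$. There is an $O(r)^k$-invariant function $F$ of cost at most $C$ with $\mathbb EF(\zeta_\pi)=4y(\pi)$ for every $\pi\in\mathcal P$.*

*Proof.* Obtain $X_\pi$ from $\zeta_\pi$ by applying an independent uniform orthogonal matrix to each of its $k$ entries. Then

$$u_\pi(w):=\mathbb E\phi(w\cdot X_\pi)=\int|w\cdot v|\,dm_\pi(v),$$

where $m_\pi$ is the law of $X_\pi/\|X_\pi\|$ weighted by $\|X_\pi\|/2$. These measures are even and nonzero. They are mutually singular, because almost surely two entries have equal length exactly when they share a block.

An even signed measure $m$ is determined by the function $w\mapsto\int|w\cdot v|\,dm(v)$ (Schneider, 2014, §3.5). Hence the $u_\pi$ are linearly independent, and the vectors $(u_\pi(w))_\pi$ span $\mathbb R^{\mathcal P}$. Choose a finite combination of units whose expectations are $4y(\pi)$, and average it over $O(r)^k$. ∎

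Split $\mathbb R^d$ into orthogonal irreducible subspaces. At least $d/q^2$ of them share a dimension $r\le q$. Let $P_a$ be the projection on the $a$th subspace, written in orthonormal coordinates.

Call a linear map $A:\mathbb R^d\to\mathbb R^r$ *compatible* if $Ag\in O(r)A$ for every $g\in G$. Each $P_a$ is compatible. For compatible $A$, the function

$$F_A(x)=F(Az_1,\dots,Az_k)$$

is unaffected by the transformations $g_j$, and has cost at most $C\|A\|_{\rm op}$.

**Proof of Proposition 1(a).** Average $F_{P_a}$ over $n\ge d/q^2$ subspaces of equal dimension. The average has cost at most $C$, and is $C/\sqrt n$-Lipschitz by Cauchy–Schwarz.

On a tuple of Gaussian vectors $\xi_i$ with pattern $\pi$, its mean is $4y(\pi)$. It deviates from this by more than $1$ with probability at most $2e^{-cd}$. Replacing each $\xi_i$ by $s_i$ changes it by at most $C\max_i|1-\chi_i|$. A union bound over the $L^k$ tuples shows that it fits. ∎

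**Proof of Proposition 1(b).** Choose a finitely supported approximation of $\mathcal N(0,I_r)$ under which $y(\pi)\mathbb EF\ge3$ for every $\pi$. This is possible because $F$ is Lipschitz. Let $T=(T_1,\dots,T_L)$ be independent draws from it. Thus $T$ has at most $C^L$ values, and $\|T\|^2\le CL$.

Fix a small constant $\delta$. For every value of $T$, we will find a compatible map $A_T$ with

$$\|A_T\|_{\rm op}\le C\sqrt{L/\kappa},\qquad \max_i\|A_T\xi_i-T_i\|\le\delta .$$

Except with probability $CLe^{-cd}$, the second bound then holds for the $s_i$ with $2\delta$ in place of $\delta$. The function $\mathbb E_TF_{A_T}$ has training margin at least $3-C\delta\ge1$, and has the required cost.

*Case $\mu\ge\log d$.* The largest isotypic component contains $m\ge\mu/q$ isomorphic irreducible subspaces. Let $r$ be their dimension, and choose coordinates in which $G$ acts identically on all of them.

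The $m\times rL$ matrix with rows $(P_a\xi_1,\dots,P_a\xi_L)$ is standard Gaussian. Since $L\le c\kappa$, its least singular value is at least $\sqrt m/2$, except with probability $2e^{-cm}$. So for every $T$ there is $\alpha\in\mathbb R^m$ with $\sum_a\alpha_aP_a\xi_i=T_i$ for all $i$, and $\|\alpha\|\le2\|T\|/\sqrt m$. Take $A_T=\sum_a\alpha_aP_a$, whose operator norm is $\|\alpha\|$.

*Case $\mu<\log d$.* Use $n\ge d/q^2$ subspaces of equal dimension $r$, and put $\lambda^2=c_1(\log d)/L$. Shifting a symmetric set by $v$ multiplies its Gaussian measure by at least $e^{-\|v\|^2/2}$. Therefore

$$\mathbb P\Big(\max_i\|P_a\xi_i-\lambda T_i\|\le\delta\lambda\Big)\ge e^{-\lambda^2\|T\|^2/2}\,2^{-L}\ge d^{-1/2}.$$

Here we first take $c_1$ small. We then take the constant in $L\le c\kappa$ small enough that $2^L\le d^{1/4}$ and the ball of radius $\delta\lambda$ in $\mathbb R^r$ has Gaussian measure at least $1/2$.

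These events are independent across $a$. Except with probability $C^Le^{-\sqrt d/q^2}$, each $T$ has a successful index $a$. Take $A_T=P_a/\lambda$. ∎

## B Rich regime details

### B.1 Second moments

Schur orthogonality states that

$$\mathbb E_g\,(u\cdot gv)(u'\cdot gv')=0\quad\text{for }u,v\in V_\rho,\ \ u',v'\in V_{\rho'},\ \ \rho\ne\rho'.\tag{1}$$

Let $\Sigma_S=L^{-1}\sum_i\mathbb E_g(gs_i)(gs_i)^\top$, and define $\Sigma_\Xi$ in the same way from $\Xi=(\xi_1,\dots,\xi_L)$.

By (1), $\Sigma_\Xi$ is block diagonal. Its block on $V_\rho$ is an average of orthogonal conjugates of the sample covariance of $L$ Gaussian vectors in $V_\rho$. The singular value bound and a union bound give

$$\mathbb E\|\Sigma_\Xi\|_{\rm op}\le C(L+\mu+\log N)/L .$$

Also $\Sigma_S=\mathbb E[\Sigma_\Xi\mid S]$. So for $L\ge\kappa$ and every matrix $W$,

$$\mathbb E\|\Sigma_S\|_{\rm op}\le C,\qquad \mathbb E_{\rm train}\|Wx\|^2\le k\|\Sigma_S\|_{\rm op}\|W\|_F^2,\qquad \mathbb E_{\rm test}\|Wx\|^2\le k\|W\|_F^2.\tag{2}$$

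The same bounds hold for Gaussian symbols.

### B.2 Transfer for a few linear measurements

**Lemma 2.** *Let $\mathcal F$ be a finite set. Suppose each $F\in\mathcal F$ assigns to every pattern a $1$-Lipschitz function $F_\pi:\mathbb R^M\to[0,1]$. For $L\ge\kappa$ and $0<\eta<1/2$,*

$$\mathbb E\sup_{F\in\mathcal F,\ \|W\|_F\le1}\big[\mathbb E_{\rm test}F_\pi(Wx)-\mathbb E_{\rm train}F_\pi(Wx)\big]\le C\left(\sqrt{M\eta}+\frac1{\sqrt d}+\sqrt{\frac{\log|\mathcal F|+M^3\kappa\eta^{-4}}L}\right).$$

The maximizing $W$ may carry order $d$ bits of information about the vocabulary. Most of those bits concern components on which $W$ is small. We reveal $W$ from large components to small, and correct the vocabulary at each stage so that it looks freshly drawn.

*Proof.* **Step 1: Reduction to a finite set.** By Cauchy–Schwarz and (2), replacing spherical symbols by Gaussian ones changes the expected supremum by at most $C/\sqrt d$. We use Gaussian symbols from now on.

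Write $W=(W^1,\dots,W^k)$. Let $W_\rho$ be the restriction of $W$ to the $k$ copies of $V_\rho$. It has at most $kM\mu$ entries. Assign $\rho$ to *level* $\nu\ge1$ if

$$2^{-\nu}<\|W_\rho\|_F^2\le2^{1-\nu}.$$

Choose $\nu_0$ with $\eta^3/2<2^{-\nu_0}\le\eta^3$. Choose $J\ge\nu_0$ with $N2^{-J}\le\eta^2$.

Set all blocks beyond level $J$ to zero. Round each remaining block to a fixed $\eta2^{-\nu/2}$-net of its shell, containing at most $(4/\eta)^{kM\mu}$ points. This moves $W$ by at most $\sqrt2\eta$ in Frobenius norm, and so costs at most $C\eta$ by (2).

The rounded matrices form a finite set. If $n_\nu$ is the number of blocks at level $\nu$, then $\sum_\nu n_\nu2^{-\nu}\le1$ and $\|W\|_F^2\le2$. From now on, $(F,W)$ denotes a maximizer over this finite set, regarded as a function of $\Xi$.

**Step 2: A short description of the covariance.** Fix $\pi$ and $g=(g_1,\dots,g_k)$. For each block $I$ of $\pi$, put $U_I=\sum_{j\in I}W^jg_j$. On fresh symbols, $Wx$ is centered Gaussian with covariance

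$$\Gamma=\sum_IU_IU_I^\top=\sum_\rho\ \sum_{j\sim_\pi j'}W^j_\rho\,g_jg_{j'}^{-1}\,(W^{j'}_\rho)^\top .$$

Split this sum into three parts:

- $\Gamma^{\rm large}$ contains the levels up to $\nu_0$.
- $\Gamma^{\rm diag}$ contains the remaining terms with $j=j'$. It does not depend on $\pi$ or $g$.
- $\Gamma^{\rm cross}$ contains the rest.

For $j\ne j'$, the element $g_jg_{j'}^{-1}$ is uniform on $G$. So (1) gives

$$\mathbb E_g\|\Gamma^{\rm cross}\|_F^2\le k^4\sum_{\text{levels}>\nu_0}\|W_\rho\|_F^4\le C\eta^3 .$$

Round $\Gamma^{\rm diag}$, with operator norm error at most $\eta/2$, to one of $(CM/\eta)^{M^2}$ positive semidefinite matrices. Let $\mathcal C_0$ record this rounded matrix, the function $F$, and the positions and values of all blocks of level at most $\nu_0$.

Let $\widehat\Gamma$ be $\Gamma^{\rm large}$ plus the rounded matrix. It is determined by $(\mathcal C_0,\pi,g)$. By Chebyshev's inequality,

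$$\mathbb P_g\big(\|\Gamma-\widehat\Gamma\|_{\rm op}>\eta\big)\le C\eta.\tag{3}$$

Let $\mathcal C_\nu$ record $\mathcal C_0$ together with all blocks of level at most $\nu$. We can encode level $\nu$ by $n_\nu$ letters, each naming a component and a net point, followed by a stop letter. The logarithm of the alphabet size is at most

$$h=CM\kappa\log(1/\eta).$$

The Shannon entropy $H$ is at most the expected length of a prefix-free code, measured in nats. We also have

$$\sum_{\nu\le\nu_0}(n_\nu+1)\le2^{\nu_0+1},\qquad \sum_\nu2^{-\nu}\sum_{\nu'\le\nu}(n_{\nu'}+1)\le4 .$$

It follows that

$$\begin{aligned}\sum_{\nu=1}^J2^{-\nu}H(\mathcal C_\nu)&\le\log|\mathcal F|+M^2\log(CM/\eta)+(2^{\nu_0+1}+4)h\\&\le\log|\mathcal F|+CM^3\kappa\eta^{-4}=:H_*.\end{aligned}\tag{4}$$

**Step 3: Correcting the vocabulary.** Let $\Xi_\nu$ collect the coordinates of all $L$ symbols in the components of level $\nu$. Define the increasing filtration

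$$\mathcal G_\nu=\sigma(\mathcal C_\nu,\Xi_1,\dots,\Xi_{\nu-1}).$$

Condition on a value of $\mathcal C_\nu$ that has probability $p$. The positions of $\Xi_1,\dots,\Xi_\nu$ are then fixed. Their joint law has density at most $1/p$ relative to the standard Gaussian law $\gamma$. The chain rule for relative entropy gives

$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\Xi_\nu\mid\mathcal G_\nu)\,\|\,\gamma\big)\le H(\mathcal C_\nu).$$

We use the theorem of Talagrand (1996): if $X$ has an absolutely continuous law $m$, then the increasing triangular map $T$ that sends $m$ to $\gamma$ satisfies $\mathbb E\|X-T(X)\|^2\le2\,\mathrm{KL}(m\|\gamma)$.

Apply this map conditionally on $\mathcal G_\nu$. We obtain $\Xi'_\nu$, a function of $\mathcal G_\nu$ and $\Xi_\nu$, which is standard Gaussian given $\mathcal G_\nu$ and satisfies

$$\mathbb E\|\Xi_\nu-\Xi'_\nu\|^2\le2H(\mathcal C_\nu).$$

Making these replacements at all levels defines a vocabulary $\Xi'$. For each slot $j$, (1) gives

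$$\frac1L\sum_i\mathbb E_g\|W^jg(\xi_i-\xi_i')\|^2\le\frac1L\sum_\nu2^{1-\nu}\|\Xi_\nu-\Xi'_\nu\|^2 .$$

By (4), replacing $\Xi$ by $\Xi'$ while keeping $(F,W)$ changes the expected training average by at most $2k\sqrt{H_*/L}$.

**Step 4: A martingale comparison.** Fix $\pi$, $g$, and distinct symbol indices $i(I)$. The corrected measurement is

$$Y=\sum_IU_I\,\xi'_{i(I)}=\sum_\nu Y_\nu,$$

where $Y_\nu$ is the contribution of level $\nu$. Given $\mathcal G_\nu$, the increment $Y_\nu$ is centered Gaussian with a $\mathcal G_\nu$-measurable covariance $\Gamma_\nu$. Moreover, $\sum_\nu\Gamma_\nu=\Gamma$.

Put $\Gamma^+=\widehat\Gamma+\eta I$. Stop the sum just before the first $\nu$ for which $\Gamma_1+\dots+\Gamma_\nu\not\preceq\Gamma^+$. Then add a conditionally Gaussian increment that brings the accumulated covariance to exactly $\Gamma^+$. Call the result $\widetilde Y$.

The stopping rule is predictable, and $\Gamma^+$ is determined by $\mathcal C_0$. Successive conditioning therefore gives

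$$\mathbb E\Big[\exp\big(\mathrm i\,u\cdot\widetilde Y+\tfrac12u^\top\Gamma^+u\big)\,\Big|\,\mathcal C_0\Big]=1\quad\text{for all }u\in\mathbb R^M .$$

Thus $\widetilde Y\sim\mathcal N(0,\Gamma^+)$ given $\mathcal C_0$.

On the event $\|\Gamma-\widehat\Gamma\|_{\rm op}\le\eta$, no stopping occurs, and the added increment has covariance at most $2\eta I$. Since $F$ is recorded in $\mathcal C_0$,

$$\big|\mathbb EF_\pi(Y)-\mathbb EF_\pi(\mathcal N(0,\Gamma^+))\big|\le\sqrt{2M\eta}+\mathbb P\big(\|\Gamma-\widehat\Gamma\|_{\rm op}>\eta\big).$$

The same bound holds with $Y$ replaced by a test measurement, which has conditional law $\mathcal N(0,\Gamma)$. Average over $\pi$, $g$ and the indices, and use (3). The expected test average and corrected training average differ by at most $C\sqrt{M\eta}$. Together with Steps 1 and 3, this proves the lemma. ∎

### B.3 Proof of Theorem 2

We approximate every network by a function of boundedly many linear measurements.

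Let $m$ be the average of the training and test input distributions. By (2), outside an event of probability $\varepsilon$, every function $w\cdot x$ with $\|w\|\le1$ has $L^2(m)$ norm at most $\tau=C/\sqrt\varepsilon$. The exceptional event contributes at most $\varepsilon$ to the expectation, so we work outside it.

Put $\phi_\beta(u)=\phi(u+\beta)-\phi(\beta)$, and define

$$\mathcal H_1=\{w\cdot x:\|w\|\le1\},\qquad \mathcal H_{l+1}=\operatorname{conv}\{\pm\phi_\beta\circ u:u\in\mathcal H_l,\ \beta\in\mathbb R\}.$$

All these functions have $L^2(m)$ norm at most $\tau$.

Let $v_1$ list the row norms of $W_1$, and put $v_{l+1}=|W_{l+1}|v_l$, with entrywise absolute values. We have $\phi_\beta(au)=a\phi_{\beta/a}(u)$ for $a>0$. By induction, the $i$th preactivation in layer $l$, minus its value at $0$, lies in $v_{l,i}\mathcal H_l$. Since $v_D\le\Pi(f)$, we obtain $f-f(0)\in B\mathcal H_D$.

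By random sampling, each member of $\mathcal H_{l+1}$ is within $\tau/\sqrt n$ in $L^2(m)$ of an average of $n$ terms $\pm\phi_\beta\circ u$. Apply this recursively with $n=\lceil(B\tau/\varepsilon)^2\rceil$. Then $f$ is within $D\varepsilon$ of

$$f(0)+B\,\Psi(w_1\cdot x,\dots,w_M\cdot x),\qquad M=n^{D-1},$$

where $\Psi$ is a tree of averages with at most $2M$ signs and biases. Let $W$ have rows $w_a/\sqrt M$. Then $\|W\|_F\le1$. Each leaf has weight $1/M$, so $\Psi$ is a $1$-Lipschitz function of $Wx$.

It remains to discretize $\Psi$ and $f(0)$. With $T=\tau\sqrt{M/\varepsilon}$, all the $|w_a\cdot x|$ are at most $T$ outside a set of $m$-measure $\varepsilon$. For such inputs, clipping the biases to $[-T,T]$ does not change $\Psi$. Clipping $f(0)$ to $[-BT-1,BT+1]$ does not change the loss.

Round the biases to multiples of $\varepsilon/(DB)$, and round $f(0)$ to a multiple of $\varepsilon$. This changes the output by at most $2\varepsilon$. The resulting functions

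$$F_\pi=B^{-1}\Lambda\big(y(\pi)(f(0)+B\Psi)\big)$$

form a fixed family with $\log|\mathcal F|\le CM\log(BT/\varepsilon)$.

Both $R(f)$ and $R_S(f)$ are within $C\varepsilon$ of $B$ times the corresponding averages in Lemma 2. Apply that lemma with $\eta=\varepsilon^2/(B^2M)$. All parameters are polynomial in $B/\varepsilon$, so the expected supremum is at most $C\varepsilon$ under the stated hypotheses. Rescaling $\varepsilon$ completes the proof. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

**Theorem 1(a).** A rich network has $R_S(f)=0$. By Proposition 1(a), it also has $\Pi(f)\le C$ with high probability. Apply Theorem 2 with accuracy $\varepsilon^2/2$, followed by Markov's inequality. ∎

**Theorem 1(b).** We have $|f(x)-f(0)|\le\|W_1x\|\prod_{l\ge2}\|W_l\|_F$. So (2) gives

$$\mathbb E_{\rm test}\big(f(x)-f(0)\big)^2\le k\,\Pi(f)^2.\tag{5}$$

Apply Proposition 1(b). The bound on $R$ follows because $\Lambda$ is Lipschitz and $\Lambda(u)+\Lambda(-u)=1$. ∎

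**Corollary 1.** Take independent test inputs $x_+,x_-$ with two fixed patterns of opposite labels. Since $R(f)\le\varepsilon$, we have $f(x_+)-f(x_-)\ge1$ except with probability $C\varepsilon$. This difference has second moment at most $C$ by (5). Its mean is therefore at least $1/2$ when $\varepsilon$ is small.

For Gaussian symbols and fixed $(\pi,g)$, a unit has preactivation $w\cdot x\sim\mathcal N(0,1+\Delta)$. As in Step 2 above, $\mathbb E_g\Delta^2\le C\operatorname{ov}(w)$. Hence the mean response of that unit differs between patterns by at most $C\sqrt{\operatorname{ov}(w)}$. Spherical symbols add an error of $C/\sqrt d$.

Since $\sum|a_n|\le\Pi(f)\le C$, summing over units gives $\sum|a_n|\sqrt{\operatorname{ov}(w_n)}\ge c\ge c'\sum|a_n|$. ∎

## C Lazy regime details

### C.1 Harmonic estimates

We use standard facts about spherical harmonics (Atkinson & Han, 2012). Let $Q_\ell$ be the Gegenbauer polynomial for the sphere in $\mathbb R^d$, normalized by $Q_\ell(1)=1$. Every power of $u$ is a convex combination of the $Q_\ell(u)$. Hence

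$$K(x,x')=\sum_{\boldsymbol\ell\in\mathbb N^k}\lambda_{\boldsymbol\ell}\prod_jQ_{\ell_j}(z_j\cdot z'_j/d),\qquad \lambda_{\boldsymbol\ell}\ge0,\quad\sum\lambda_{\boldsymbol\ell}=1 .$$

Different $\boldsymbol\ell$ give orthogonal subspaces of the Hilbert space. Define

$$\bar Q_\ell(s,s')=\mathbb E_g\,Q_\ell(gs\cdot s'/d).$$

For $\ell\ge1$, this kernel has mean zero in each argument.

Laplace's formula reads $Q_\ell(u)=\mathbb E(u+\mathrm i\sqrt{1-u^2}\,\theta)^\ell$, where $\theta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. It implies

$$|Q_\ell(u)|\le C_r\big(|u|^r+d^{-r/2}\big)\quad\text{for all }\ell\ge r.\tag{6}$$

So for independent symbols and fixed $p$, we have $\|\bar Q_\ell(s,s')\|_p\le Cd^{-r/2}$ whenever $\ell\ge r$.

In case (II), $\bar Q_1=0$. The unitary Fourier transform gives

$$\bar Q_2(s,s')=\frac1{d(d-1)}\sum_{\omega\ne0}(|\hat s_\omega|^2-1)(|\hat s'_\omega|^2-1).\tag{7}$$

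For a traceless matrix $A$, Jensen's inequality and the Gaussian moment bound for quadratic forms give $\|s^\top As\|_p\le\|\xi^\top A\xi\|_p\le C\|A\|_F$. Applying this conditionally on $s'$ yields $\|\bar Q_2(s,s')\|_p\le Cd^{-3/2}$. In both cases, therefore,

$$\delta:=\sup_{\ell\ge1}\|\bar Q_\ell(s,s')\|_{2k}\le\frac C{|G|\sqrt d}.\tag{8}$$

In case (II) we also need the diagonal. There are numbers $a_\ell\in[0,C]$, with $a_\ell=1$ for $\ell\ge3$, such that

$$\big\||G|\,\bar Q_\ell(s,s)-a_\ell\big\|_4\le C/\sqrt d\qquad(\ell\ge1).\tag{9}$$

To see this, note that each $g\ne e$ has trace $-1$, so $\|gs\cdot s/d\|_p\le C/\sqrt d$. For $\ell\ge3$, sum (6) with $r=3$ over these $g$. For $\ell=2$, use (7). The sum $\sum_\omega|\hat s_\omega|^4$ is within $C\sqrt d$ in $L^4$ of its Gaussian counterpart. That counterpart has independent terms up to conjugate pairs, so its fluctuations are of order $\sqrt d$.

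### C.2 Proof of Theorem 3

**A memorizing solution.** With probability at least $1-C/d$, we have $|s_i\cdot gs_{i'}|/d\le d^{-1/4}$ for all $i\ne i'$ and all $g$. Put $v=4(k+2)$ and

$$\psi_i(z)=Z_i^{-1}\sum_g(z\cdot gs_i/d)^v,\qquad Z_i=\sum_g(s_i\cdot gs_i/d)^v\ge1 .$$

These functions are $G$-invariant. They satisfy $\psi_i(s_i)=1$, and $0\le\psi_i(s_{i'})\le C/(Ld)$ for $i'\ne i$.

Write $\psi_i(z)=\langle T_i,(z/\sqrt d)^{\otimes v}\rangle$, where $T_i=Z_i^{-1}\sum_g(gs_i/\sqrt d)^{\otimes v}$. Then

$$\|T_i\|^2\le|G|,\qquad 0\le\langle T_i,T_{i'}\rangle\le C|G|/(Ld)\quad(i'\ne i).\tag{10}$$

For a partition $\sigma$, take the following product over its non-singleton blocks:

$$h_\sigma(x)=\prod_I\sum_{i=1}^L\prod_{j\in I}\psi_i(z_j).$$

On the training set, $h_\sigma=1_\sigma(\pi)+O(1/d)$. By (10), the factor for block $I$ has a coefficient tensor of squared norm at most $2L|G|^{|I|}$.

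A polynomial $\langle T,(x/\sqrt{kd})^{\otimes n}\rangle$ has squared Hilbert norm at most $\|T\|^2/c_n$. Each $h_\sigma$ has bounded even degree. By the definitions of $t$ and $b$, a fixed linear combination of them fits. Thus the lazy network satisfies

$$\|f\|_K^2\le CL^b|G|^t.\tag{11}$$

**High-order terms vanish on new symbols.** The minimizer $f$ is unique, and hence is $G^k$-invariant. Write $f=f_<+f_\ge$, according to whether fewer than $t$ or at least $t$ of the degrees $\ell_j$ are nonzero. Both parts are invariant.

We have $f_\ge(x)=\langle f,\bar K_\ge(x,\cdot)\rangle_K$, where $\bar K_\ge$ is the corresponding part of $K$ with each $Q$ replaced by $\bar Q$. The largest eigenvalue of a kernel is at most its $L^2$ norm. For independent test inputs $x,x'$, Hölder's inequality, (8) and (11) therefore give

$$\mathbb E_{\rm test}f_\ge^2\le\|f\|_K^2\,\|\bar K_\ge(x,x')\|_2\le\|f\|_K^2\,\delta^t\le CL^bd^{-t/2}.\tag{12}$$

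**Low-order terms cannot express the rule.** Draw $k$ fresh symbols, and consider all tuples formed from them with pattern in $\mathcal P$. The function $f_<$ is a sum of functions of fewer than $t$ objects.

Suppose $yf_<>0$ on all these tuples. Averaging over permutations of the $k$ symbols would then represent $y$ with order less than $t$, which is impossible. So at least one of at most $k^k$ tuples has $yf_<\le0$. It follows that

$$R(f_<)\ge\tfrac12k^{-k}\min_\pi p_\pi .$$

Combine this with (12) and the Lipschitz property of $\Lambda$. ∎

**The entries in the table.** Same-different is immediate.

Hierarchical equality separates $AABB$ and $ABCD$ from $AABC$ and $ABCC$. It is the parity of two equality bits. Their product is the only nonlinear $1_\sigma$ available on these patterns, so $(t,b)=(4,2)$.

For three objects, every function $u$ of order two satisfies $u(AAA)+2u(ABC)=u(AAB)+u(ABA)+u(BAA)$. This forces $t=3$, and hence $b=1$.

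The last rule is $\prod_{j\ge2}(1-2\cdot1\{i_j=i_1\})$, whose expansion has one non-singleton block per term. On tuples of two symbols it is the parity of $k$ bits, so $t=k$.

### C.3 Proof of Theorem 4

Let $n=|G|=d+1$. By (11), $\|f\|_K^2\le CLn^2$ with probability tending to one. We use $O_P$ and $o_P$ for bounds in probability.

By uniqueness, $f$ is symmetric in its two arguments. Its harmonic decomposition is

$$f=f_0+f_1(z_1)+f_1(z_2)+f_2(z_1,z_2),$$

where $f_0$ is constant and $f_2=f_\ge$.

The representer theorem expresses $f$ through the group-averaged kernel at the pairs $(s_i,s_j)$, with a symmetric coefficient matrix. Let $\alpha_i$ be its row sums. Put $k_1=\sum_{\ell\ge1}\lambda_{\ell0}\bar Q_\ell$ and $K_1=(k_1(s_i,s_j))_{ij}$. Then

$$f_0=\lambda_{00}\sum_i\alpha_i,\qquad f_1=\sum_i\alpha_ik_1(s_i,\cdot),\qquad \|f_1\|_K^2=\alpha^\top K_1\alpha .$$

Here $\lambda_{00}\ge c_0$. Also $\lambda_{40}\ge c$, because $c_4>0$ and the leading coefficient of $Q_4$ tends to $1$.

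**Step 1: On test inputs, $f=f_0+o_P(1)$.** Consider the Gram matrix of $n^2\bar K_\ge$ on the points $(s_i,s_i)$. By (8) and (9), it is a bounded multiple of the identity plus an error whose expected squared Frobenius norm is $O(L/d+L^2/d^2)$. Hence

$$\sum_if_2(s_i,s_i)^2=O_P(L).$$

Put $e_i=(1-f_2(s_i,s_i))/2$. The constraint on the pair $(s_i,s_i)$ says that $e_i\le f_0/2+f_1(s_i)$.

The matrix $(\psi_i(s_j))$ is $I+O(1/d)$ in operator norm. So some linear combination $e$ of the $\psi_i$ satisfies $e(s_i)=e_i$ for all $i$. By (10), $\|e\|_K^2=O_P(Ln)$.

The function $e(z_1)+e(z_2)+f_2$ also fits. It equals $1$ on same pairs, and is no larger than $f$ on different pairs. Minimality and orthogonality now give

$$\|f_1\|_K^2=O_P(Ln).\tag{13}$$

Since $\bar Q_1=0$, the function $f_1$ contains only harmonics of degree at least two. Each of these harmonic spaces has dimension at least $d^2/2$. Thus

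$$\mathbb E_sf_1(s)^2\le2\|f_1\|_K^2/d^2=O_P(L/d).$$

By (12), we also have $\mathbb E_{\rm test}f_2^2=O_P(L/d)$. This completes Step 1.

**Step 2: The training average of $f_1$ is negligible.** By (6) with $r=4$ and (9), the matrix $n(\bar Q_4(s_i,s_j))_{ij}$ is $I+o_P(1)$ in Frobenius norm. Hence $K_1\succeq(c/n)I$ with probability tending to one. Then (13) gives $\|\alpha\|=O_P(n\sqrt L)$.

Given $s_i$, the off-diagonal entries in row $i$ of $K_1$ are independent and centered. So (8) and (9) give

$$nK_1\mathbf 1=a\mathbf 1+u,\qquad 0\le a\le C,\qquad \mathbb E\|u\|^2\le CL^2/d .$$

Consequently,

$$\frac1L\sum_if_1(s_i)=\frac{a\,f_0}{\lambda_{00}nL}+\frac{u\cdot\alpha}{nL}=o(1)\,f_0+O_P\big(\sqrt{L/d}\big).$$

**Step 3: The average of $f_2$ over different training pairs is negligible.** By Cauchy–Schwarz, the square of this average is at most $\|f\|_K^2$ times the average of

$$\bar K_\ge\big((s_i,s_j),(s_{i'},s_{j'})\big)\qquad\text{over }i\ne j,\ i'\ne j'.$$

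A term has mean zero if some index occurs only once. The remaining terms have $\{i,j\}=\{i',j'\}$. They make up a fraction $O(L^{-2})$ of all terms, and each has mean $O(n^{-2})$ by (8) and (9). The average of $f_2$ is therefore $O_P(L^{-1/2})$.

Finally, average the constraints $f(s_i,s_j)\le-1$ over $i\ne j$. Steps 2 and 3 give $f_0\le-1+o_P(1)$. Step 1 carries this bound to test pairs of either label. ∎
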